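# A Brunn–Minkowski inequality for qudits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial swap of Audenaert, Datta and Ozols combines two states of a $d$-level system according to the rule
$$\rho\boxplus_a\sigma=a\rho+(1-a)\sigma-i\sqrt{a(1-a)}\,[\rho,\sigma].$$
It is known to obey analogues of the entropy power inequality. We ask whether it also obeys the geometric counterpart of that inequality, and show that it does. For all $d\ge2$, all $a\in(0,1)$ and all non-empty compact sets of states $K,L$,
$$|K\boxplus_aL|^{1/N}\ge a|K|^{1/N}+(1-a)|L|^{1/N},\qquad N=d^2-1,$$
where $|\cdot|$ is the Hilbert–Schmidt volume. Two convex bodies give equality exactly when they are unitarily invariant and homothetic about the maximally mixed state. The proof rests on an extension of Minkowski's determinant inequality, and also gives a Prékopa–Leindler inequality. We further prove Shannon's entropy power inequality for the partial swap of two independent *random* states of finite differential entropy. We obtain it with sharp constants for $1/9\le a\le8/9$, and up to a factor $e^{-1/(d+1)}$ for all other $a$.

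## 1 Introduction

Addition in Euclidean space spreads out both probability distributions and sets. The first effect is quantified by the entropy power inequality (EPI) and the second by the Brunn–Minkowski inequality. The two have long been studied side by side [CC84, DCT91].

**Classical inequalities.** The entropy power of a random vector $X$ in $\mathbb R^N$ with differential entropy $h(X)$ is $v(X):=e^{2h(X)/N}/2\pi e$. For independent $X,Y$, and for non-empty compact sets $K,L$, one has [Sha48, Sta59, Gar02]
$$v\big(aX+(1-a)Y\big)\ge a^2v(X)+(1-a)^2v(Y),\tag{1.1}$$
$$|aK+(1-a)L|^{1/N}\ge a|K|^{1/N}+(1-a)|L|^{1/N}.\tag{1.2}$$

**Quantum analogues.** König and Smith [KS14] and De Palma, Mari and Giovannetti [DMG14] proved EPIs for the von Neumann entropy at the output of a beamsplitter. Audenaert, Datta and Ozols [ADO16] proposed $\boxplus_a$ as the qudit version of the beamsplitter. They showed that
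$$f(\rho\boxplus_a\sigma)\ge af(\rho)+(1-a)f(\sigma)\tag{1.3}$$
for every concave, unitarily invariant function $f$. Carlen, Lieb and Loss [CLL16] shortened the proof and found cases of equality. Averages of the von Neumann entropy over random qubit inputs were studied in [ZWC17].

**Non-commutative addition rules.** The Brunn–Minkowski inequality extends to simply connected nilpotent Lie groups, and more generally to products that are triangular in suitable coordinates [LM05, Poz19]. For other non-compact groups see [JTZ21]. The commutator in $\boxplus_a$ is that of $\mathfrak{su}(d)$, which has no triangular structure. On the corresponding compact group the Haar measure violates the Euclidean forms of both inequalities (cf. [Chi09]).

The closest earlier results that we know of are local. Machado [Mac24] proves a Brunn–Minkowski inequality near the identity of a compact Lie group, using optimal transport and the antisymmetry of the adjoint action. Bennett et al. [BBBCF20] prove local nonlinear Brascamp–Lieb inequalities. In both works the Euclidean constant is recovered up to a loss that disappears as the neighbourhood shrinks.

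Inequality (1.3) concerns one pair of states at a time. But the state space is itself a convex body of dimension $d^2-1$, on which $\boxplus_a$ is a nonlinear addition rule. This suggests a question that does not seem to have been raised: *do (1.1) and (1.2) hold for this rule?* They cannot be read off from their classical versions, since $K\boxplus_aL$ may be disjoint from $aK+(1-a)L$.

We prove (1.2) for $\boxplus_a$ on the whole state space, without any loss. We follow McCann's transport proof of the classical inequality [McC97], as Machado does. The new ingredient is an exact determinant inequality. It holds up to a critical strength of the commutator term, and that strength is precisely $\sqrt{a(1-a)}$.

Our proof of (1.1) is different. It builds on the estimation-theoretic and stochastic proofs of the EPI [VG06, Leh13, EM20] and on Eldan's stochastic localization [Eld13]. It gives the sharp inequality for $1/9\le a\le8/9$, and loses a small factor when $a$ is closer to $0$ or $1$.

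## 2 Preliminaries

Throughout, $d\ge2$ and $a\in(0,1)$, logarithms are natural, and
$$b:=1-a,\qquad c:=\sqrt{ab},\qquad N:=d^2-1.$$
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

Let $\mathcal V\simeq\mathbb R^N$ be the space of traceless Hermitian $d\times d$ matrices, with inner product $\langle x,y\rangle=\operatorname{Tr}xy$ and norm $|x|$. We identify a state $\rho$ with $x=\rho-I/d$. The states then form a convex body (a compact convex set with non-empty interior) $\mathcal D\subset\mathcal V$. Its interior consists of the full-rank states, and $|x|^2\le1-1/d$ on $\mathcal D$. Volumes, densities and differential entropies refer to Lebesgue measure on $\mathcal V$. In particular, $rK$ denotes a dilation of $K$ about $I/d$.

Put $x\times y:=-i[x,y]$ and $J_xy:=x\times y$. Then $\langle z\times x,y\rangle=\langle z,x\times y\rangle$, so $J_x$ is an antisymmetric operator on $\mathcal V$. Its non-zero eigenvalues are the non-zero numbers $i(\lambda_j-\lambda_k)$, where the $\lambda_j$ are the eigenvalues of $x$. Consequently
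$$\|J_x\|_2^2=2d\,|x|^2\ \text{ on }\mathcal V,\qquad\|J_x\|\le1\ \text{ on }\mathcal D,\qquad\|J_x\|<1\ \text{ on }\operatorname{int}\mathcal D.\tag{2.1}$$

In these coordinates the addition rule reads
$$x\boxplus_ay=ax+by+c\,x\times y.$$
It maps $\mathcal D\times\mathcal D$ into $\mathcal D$, because it is implemented by a quantum channel. It is affine in each argument, with partial derivatives
$$A_y:=aI-cJ_y,\qquad B_x:=bI+cJ_x.$$
Note that $A_y^TA_y=a^2I+ab\,J_y^TJ_y\ge a^2I$, and likewise $B_x^TB_x\ge b^2I$. Expanding around any point $(x_0,y_0)$ gives
$$x\boxplus_ay=x_0\boxplus_ay_0+A_{y_0}(x-x_0)+B_{x_0}(y-y_0)+c\,(x-x_0)\times(y-y_0).\tag{2.2}$$

Let $\mathcal F$ be the class of concave, unitarily invariant functions on states. Let $\lambda(\rho)$ be the spectrum of $\rho$ in non-increasing order, and let $\prec$ denote majorization.

**Theorem 1** ([ADO16]). *For all states $\rho,\sigma$ one has $\lambda(\rho\boxplus_a\sigma)\prec a\lambda(\rho)+b\lambda(\sigma)$. Hence (1.3) holds for every $f\in\mathcal F$.*

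We use this theorem only to exhibit cases of equality and to prove Corollary 5.

## 3 Main results

For $K,L\subseteq\mathcal D$ let $K\boxplus_aL:=\{x\boxplus_ay:x\in K,\ y\in L\}$.

**Theorem 2.** *For all non-empty compact sets $K,L\subseteq\mathcal D$,*
$$|K\boxplus_aL|^{1/N}\ge a|K|^{1/N}+b|L|^{1/N}.\tag{3.1}$$
*If $K$ and $L$ are convex bodies, equality holds if and only if $K$ is unitarily invariant and $L=rK$ for some $r>0$.*

**Example** (qubits). For $d=2$ the operation $\times$ is the cross product of Bloch vectors. The theorem says that (1.2) holds for compact subsets of the unit ball of $\mathbb R^3$ when $a\vec r+b\vec s$ is replaced by $a\vec r+b\vec s+\sqrt{ab}\;\vec r\times\vec s$.

We derive (3.1) from a functional inequality of Borell–Brascamp–Lieb type. For $s,t>0$ let $M_p(s,t):=(as^p+bt^p)^{1/p}$, with $M_0(s,t):=s^at^b$ and $M_\infty:=\max$.

**Theorem 3.** *Let $p\in[0,\infty]$ and $q:=p/(1+Np)$, where $q=1/N$ if $p=\infty$. Let $g_1,g_2,g$ be non-negative Borel functions on $\mathcal D$, with $0<\int g_j<\infty$ for $j=1,2$. Suppose that*
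$$g(x\boxplus_ay)\ge M_p\big(g_1(x),g_2(y)\big)\quad\text{whenever }g_1(x)g_2(y)>0.$$
*Then $\int g\ge M_q\big(\int g_1,\int g_2\big)$.*

The case $p=0$ is a Prékopa–Leindler inequality for the partial swap.

Our next result concerns random states. Here $v$ is the entropy power of a probability density on $\mathcal D$, as in (1.1). It does not involve the von Neumann entropy. Define
$$\delta(a):=\max\big\{0,\ 1-2\sqrt{\log a\,\log b}\,\big\}\in[0,1).$$

**Theorem 4.** *Let $X,Y$ be independent random states with densities on $\mathcal D$ and finite differential entropies. Then*
$$v(X\boxplus_aY)\ge e^{-\delta(a)/(d+1)}\big[a^2v(X)+b^2v(Y)\big].\tag{3.2}$$
*For $1/9\le a\le8/9$ one has $\delta(a)=0$, so that*
$$v(X\boxplus_aY)\ge a^2v(X)+b^2v(Y),\tag{3.3}$$
*and neither coefficient in (3.3) can be increased.*

It was pointed out in [ADO16] that the bosonic and qudit EPIs are analogues of classical EPIs and do not contain them. Inequality (3.3) does contain Shannon's inequality for bounded random vectors in $\mathbb R^N$, as a scaling limit (see Section 6.3).

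We record two applications. For $k\ge d$, let $\mu_k$ be the law of the reduced state on $\mathbb C^d$ of a Haar-random pure state on $\mathbb C^d\otimes\mathbb C^k$.

**Corollary 5.** *For $k\ge d$ and compact $K,L\subseteq\mathcal D$ of positive volume,*
$$\mu_k(K\boxplus_aL)^{\frac1{dk-1}}\ge a\,\mu_k(K)^{\frac1{dk-1}}+b\,\mu_k(L)^{\frac1{dk-1}}.$$

**Corollary 6.** *A continuous concave function on states that satisfies (1.3) for all $\rho,\sigma$ and a single $a\in(0,1)$ belongs to $\mathcal F$.*

## 4 Proof of Theorem 3

The main ingredient is the following matrix inequality. For $P=Q=0$ it is Minkowski's determinant inequality.

**Theorem 7.** *Let $P,Q,S$ be Hermitian $N\times N$ matrices with $S>0$ and $\|P\|\,\|Q\|<1$. Then*
$$\big|\det\big(I+iP+(I+iQ)S\big)\big|^{1/N}\ge1+(\det S)^{1/N}.$$
*Equality holds if and only if $S=sI$ and $P+sQ=0$ for some $s>0$.*

**Remark.** The threshold $1$ cannot be raised. Take $iP=-iQ=k\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ with $k>1$, and $S=\operatorname{diag}(t,1/t)$. The determinant equals $[(t+1)^2-k^2(t-1)^2]/t$, which vanishes at $t=(k+1)/(k-1)$.

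We first deduce Theorem 3 and then return to the proof of Theorem 7.

### 4.1 Transport

**Lemma 8.** *Let $x,y,x',y'\in\operatorname{int}\mathcal D$.*

*(i) If $x\ne x'$ and $\langle x-x',y-y'\rangle\ge0$, then $x\boxplus_ay\ne x'\boxplus_ay'$.*

*(ii) For every symmetric positive definite operator $S_0$ on $\mathcal V$,*
$$|\det(A_y+B_xS_0)|^{1/N}\ge a+b(\det S_0)^{1/N}.$$
*Equality forces $y=rx$ with $r=(\det S_0)^{1/N}$.*

*Proof.* (i) Put $\xi=x-x'$ and $\eta=y-y'$. The two outputs differ by $A_{y'}\xi+B_x\eta$. Suppose that this vanishes, and write $\xi=B_x^Tu$ with $u\ne0$. Then
$$-\langle\xi,\eta\rangle=\langle u,A_{y'}B_x^Tu\rangle=ab\big(|u|^2-\langle J_{y'}u,J_xu\rangle\big).$$
The right-hand side is positive by (2.1), a contradiction.

(ii) Set $iP=-\sqrt{b/a}\,J_y$, $iQ=\sqrt{a/b}\,J_x$ and $S=(b/a)S_0$. Then
$$A_y+B_xS_0=a\big[I+iP+(I+iQ)S\big],\qquad\|P\|\,\|Q\|=\|J_x\|\,\|J_y\|<1,$$
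so Theorem 7 applies. In the case of equality $s=br/a$, and $P+sQ=0$ becomes $J_y=rJ_x$. By (2.1) this gives $y=rx$. ∎

*Proof of Theorem 3.* Let $m_j:=\int g_j$. By Brenier's theorem [Bre91], there is a map $\tau$, the gradient of a convex function, that pushes the density $g_1/m_1$ forward to $g_2/m_2$. In particular $\langle x-x',\tau(x)-\tau(x')\rangle\ge0$.

By [McC97, Theorem 4.4], there is a Borel set $E$ carrying all the mass of $g_1$ on which $\tau$ is differentiable in the sense of Alexandrov, $D\tau$ is symmetric positive definite, and
$$\det D\tau(x)=\frac{g_1(x)/m_1}{g_2(\tau(x))/m_2}.$$
After removing a null set, we may assume that for $x\in E$ the points $x$ and $\tau(x)$ lie in $\operatorname{int}\mathcal D$, and that $g_1(x)$ and $g_2(\tau(x))$ are positive.

Define $\Psi(x):=x\boxplus_a\tau(x)$, so that $D\Psi=A_{\tau(x)}+B_xD\tau$. By Lemma 8, $\Psi$ is injective on $E$ and
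$$|\det D\Psi(x)|\ge\big(a+b(\det D\tau(x))^{1/N}\big)^N=\frac{g_1(x)}{m_1}\,M_{1/N}\Big(\frac{m_1}{g_1(x)},\frac{m_2}{g_2(\tau(x))}\Big).\tag{4.1}$$
Hölder's inequality gives $M_p(s,t)\,M_{1/N}(s',t')\ge M_q(ss',tt')$. The area formula for injective, approximately differentiable maps [AGS08, §5.5] now yields
$$\int g\ \ge\ \int_Eg(\Psi(x))\,|\det D\Psi(x)|\,dx\ \ge\ M_q(m_1,m_2)\int_E\frac{g_1}{m_1}=M_q(m_1,m_2).\tag{4.2}$$
This is the claim. ∎

### 4.2 Proof of Theorem 7

We show that, in the worst case, the three matrices commute. Let $s:=(\det S)^{1/N}$ for the given $S$, and fix
$$\alpha:=\frac1{1+s},\qquad\beta:=\frac s{1+s}.$$
Write $A:=I+iP$, $B:=I+iQ$ and $M:=A+BS$. Consider
$$F(P,Q,S):=\log|\det M|-\beta\log\det S,$$
where now $P$ and $Q$ range independently over their unitary orbits and $S$ ranges over all positive definite matrices. It suffices to prove that
$$F\ge N\big[\log(1+s)-\beta\log s\big].\tag{4.3}$$

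*Existence of a minimizer.* The Hermitian part of $AB^\dagger$ is
$$R:=I+\tfrac12(PQ+QP)\ge(1-\|P\|\,\|Q\|)\,I>0.$$
Hence $B^{-1}A=B^{-1}(AB^\dagger)(B^{-1})^\dagger$ has Hermitian part at least $\varepsilon I$, where $\varepsilon:=(1-\|P\|\,\|Q\|)/(1+\|Q\|^2)$.

For Hermitian $G>0$ and $G'$ we have
$$|\det(G+iG')|=\det G\cdot|\det(I+iG^{-1/2}G'G^{-1/2})|\ge\det G.$$
Applying this to both factors of $M=B(B^{-1}A+S)$ gives $|\det M|\ge\det(\varepsilon I+S)$. Thus $F\ge\sum_k[\log(\varepsilon+s_k)-\beta\log s_k]$, where the $s_k$ are the eigenvalues of $S$. Each summand is bounded below and tends to $+\infty$ as $s_k\to0$ or $s_k\to\infty$. So $F$ attains its minimum, and we now work at an arbitrary minimizer.

*Stationarity.* Write $U:=M^{-1}=U_1+iU_2$ and $V:=SU=V_1+iV_2$, with $U_j,V_j$ Hermitian. The first variation of $\log|\det M|$ is $\operatorname{Re}\operatorname{Tr}(U\,\delta M)$. Varying $P$ and $Q$ along their orbits, and $S$ freely, we obtain
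$$[P,U_2]=0,\qquad[Q,V_2]=0,\qquad UB+B^\dagger U^\dagger=2\beta S^{-1}.\tag{4.4}$$
Multiply the last equation by $S$ on the right and use $UBS=I-UA$. Together with $MU=I$, this gives
$$B^\dagger V^\dagger-UA=(\beta-\alpha)I,\qquad AU+BV=I.\tag{4.5}$$
Add the two equations in (4.5). Separately, subtract the adjoint of the first from the second. The results are
$$[A,U]+BV+B^\dagger V^\dagger=2\beta I,\qquad[B,V]+AU+A^\dagger U^\dagger=2\alpha I.\tag{4.6}$$
By (4.4) they can be rewritten as
$$i[P,U_1]+2V_1-2QV_2=2\beta I,\qquad i[Q,V_1]+2U_1-2PU_2=2\alpha I.$$
Take the commutator of $Q$ with the first equation and of $P$ with the second:
$$2[Q,V_1]=-i\big[Q,[P,U_1]\big],\qquad2[P,U_1]=-i\big[P,[Q,V_1]\big].$$
It follows that
$$\|[Q,V_1]\|\le\|Q\|\,\|[P,U_1]\|\le\|P\|\,\|Q\|\,\|[Q,V_1]\|.$$
Since $\|P\|\,\|Q\|<1$, we get $[Q,V_1]=0$, and then $[P,U_1]=0$. Thus $U$ and $U^\dagger$ commute with $P$, and $V$ commutes with $Q$.

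*Reduction to commuting matrices.* The matrix $\Pi:=AU=I-BV$ commutes with both $P$ and $Q$. By (4.6) we have $\Pi+\Pi^\dagger=2\alpha I$, so $\Pi$ is normal and its eigenvalues have real part $\alpha\in(0,1)$. Its eigenspaces are mutually orthogonal and invariant under $P$ and $Q$. They are therefore also invariant under
$$S=VU^{-1}=B^{-1}(I-\Pi)\Pi^{-1}A.$$

Restrict all matrices to one eigenspace. There $S=\omega B^{-1}A$ for a scalar $\omega\ne0$, so $\omega AB^\dagger=BSB^\dagger$ is Hermitian. Now
$$AB^\dagger=R+i(P-Q+C),\qquad C:=\tfrac1{2i}[P,Q].$$
Hermiticity means that $(\operatorname{Re}\omega)(P-Q+C)+(\operatorname{Im}\omega)R=0$. As $R>0$, we must have $\operatorname{Re}\omega\ne0$, so $P-Q+C$ is a multiple of $R$.

Cyclicity of the trace gives $\operatorname{Tr}CP=\operatorname{Tr}CQ=\operatorname{Tr}CR=0$. Hence $\operatorname{Tr}C^2=0$, and $C=0$ because $C$ is Hermitian. So $P$ and $Q$ commute on each eigenspace, and $S=\omega B^{-1}A$ commutes with both.

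*Conclusion.* In a common eigenbasis, with eigenvalues $p_k,q_k,s_k$,
$$F=\sum_k\Big[\log\big|1+s_k+i(p_k+s_kq_k)\big|-\beta\log s_k\Big]\ge\sum_k\big[\log(1+s_k)-\beta\log s_k\big].$$
The function $t\mapsto\log(1+t)-\beta\log t$ has its unique minimum at $t=s$. This proves (4.3).

If the given triple yields equality in the theorem, then it is itself a minimizer. The last display then forces $s_k=s$ and $p_k+sq_k=0$ for all $k$. The converse is immediate. ∎

## 5 Proof of Theorem 2

If $|L|=0$, pick $y\in L$. Then $|K\boxplus_a\{y\}|=|\det A_y|\,|K|\ge a^N|K|$, which proves (3.1). The case $|K|=0$ is symmetric. In all other cases, apply Theorem 3 with $p=\infty$ to the indicator functions of $K$, $L$ and $K\boxplus_aL$.

For the equality statement, let $K$ and $L$ be convex bodies. Put $r:=(|L|/|K|)^{1/N}$ and $K':=(a+br)K$. Equality in (3.1) means that $|K\boxplus_aL|=|K'|$.

*Sufficiency.* Suppose that $K$ is unitarily invariant and $L=rK$. For $\rho\in K$ and $\sigma\in L$, the diagonal state with spectrum $a\lambda(\rho)+b\lambda(\sigma)$ lies in $aK+bL=K'$. By Theorem 1, $\rho\boxplus_a\sigma$ is majorized by this state, so it is a convex combination of its unitary conjugates. Hence $K\boxplus_aL\subseteq K'$, and equality holds.

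*Necessity.* If equality holds, then by (4.2) the bound (4.1) is saturated almost everywhere on $K$. Lemma 8(ii) gives $\tau(x)=rx$ almost everywhere, so $L=rK$.

Since $x\boxplus_arx=(a+br)x$, the set $K\boxplus_aL$ contains $K'$, and so differs from it by a null set. For each $y\in L$, the convex body $K\boxplus_a\{y\}$ thus lies in $K'$ up to a null set, and hence lies in $K'$. Therefore $K\boxplus_aL=K'$.

Let $x$ be a boundary point of $K$ with a unique outer unit normal $n$. Almost every boundary point is of this kind. The vector $n$ is also an outer normal of $K'$ at $x\boxplus_arx$, so for every $y\in K$,
$$0\ge\langle n,\ x\boxplus_ary-x\boxplus_arx\rangle=r\,\langle B_x^Tn,\ y-x\rangle.$$
Thus $B_x^Tn=bn-cJ_xn$ is an outer normal of $K$ at $x$, and must be parallel to $n$. Since $J_xn\perp n$, we conclude that $x\times n=0$. Consequently
$$\langle J_zx,n\rangle=\langle z,x\times n\rangle=0\qquad\text{for all }z\in\mathcal V.$$

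The divergence-free vector field $x\mapsto J_zx$ is therefore tangent to $\partial K$ almost everywhere. By the divergence theorem, $\int_K\langle\nabla\phi(x),J_zx\rangle\,dx=0$ for every smooth $\phi$. Applying this to $\phi\circ e^{tJ_z}$ shows that $\int_K\phi(e^{tJ_z}x)\,dx$ does not depend on $t$. So $K$ is invariant under all the maps $e^{tJ_z}:x\mapsto e^{-itz}xe^{itz}$, that is, under all unitary conjugations. ∎

## 6 The entropy power inequality for random states

In this section we prove Theorem 4. Let $Z:=X\boxplus_aY$, and fix $\alpha,\beta>0$ with $\alpha+\beta=1$, to be chosen at the end.

The idea is to observe $X$ and $Y$ in white noise, each through the current estimate of the corresponding partial derivative of $\boxplus_a$. By (2.2), the two observations combine into a noisy observation of $Z$, up to a bilinear error. The entropy lost through this error is then compared with the entropy gained from the expansion of $A_y$ and $B_x$.

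### 6.1 Two coupled observations

We need processes
$$d\xi_t=C_tX\,dt+dW_t,\qquad d\xi'_t=C'_tY\,dt+dW'_t,\tag{6.1}$$
where $W,W'$ are standard Brownian motions in $\mathcal V$ and $X,Y,W,W'$ are independent. The coefficients are
$$C_t:=\alpha^{-1/2}A_{Y_t},\qquad C'_t:=\beta^{-1/2}B_{X_t},\qquad X_t:=\mathbb E[X|\mathcal G_t],\qquad Y_t:=\mathbb E[Y|\mathcal G_t],$$
and $\mathcal G_t$ is the filtration generated by $(\xi,\xi')$.

We construct them by the usual change of measure of filtering theory [LS01]. Start from a measure under which $\xi,\xi'$ are Brownian motions and $X,Y,\xi,\xi'$ are independent. Let $\pi$ be the density of $X$, and put
$$u_t=\int_0^tC_s^Td\xi_s,\qquad\Lambda_t=\int_0^tC_s^TC_s\,ds,\qquad\ell_t(x)=e^{\langle u_t,x\rangle-\langle x,\Lambda_tx\rangle/2}.$$
Define $X_t$ as the mean of the probability density $\pi_t\propto\ell_t\pi$. Define $u'_t,\Lambda'_t,\ell'_t,Y_t$ in the same way from $Y$, $C'$ and $\xi'$.

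Since $\mathcal D$ is bounded, these means are bounded Lipschitz functions of $(u,\Lambda,u',\Lambda')$. The resulting stochastic differential equation therefore has a unique strong solution. On any interval $[0,T]$, reweight the measure by $\ell_T(X)\ell'_T(Y)$; these reweightings are consistent in $T$. Girsanov's theorem gives (6.1), with the law of $(X,Y)$ unchanged. Bayes' rule shows that $\pi_t$ is the conditional density of $X$, and that *$X$ and $Y$ are conditionally independent given $\mathcal G_t$*.

The innovations $\widehat W_t:=\xi_t-\int_0^tC_sX_s\,ds$ and $\widehat W'_t:=\xi'_t-\int_0^tC'_sY_s\,ds$ together form a standard $\mathcal G_t$-Brownian motion in $\mathcal V\oplus\mathcal V$. Let $\Sigma_t,\Sigma'_t$ be the conditional covariances of $X,Y$. Itô's formula gives the standard identities
$$dX_t=\Sigma_tC_t^T\,d\widehat W_t,\tag{6.2}$$
$$\log\frac{\pi_T(X)}{\pi(X)}=\int_0^T\langle C_t(X-X_t),dW_t\rangle+\frac12\int_0^T|C_t(X-X_t)|^2dt.\tag{6.3}$$
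Moreover, $\Lambda_T^{-1}u_T-X=\Lambda_T^{-1}\int_0^TC_t^TdW_t$ and $\Lambda_T\ge(a^2T/\alpha)I$. As $X_T$ is the best mean-square estimate of $X$, it follows that $\mathbb E|X-X_T|^2=O(1/T)$. The same statements hold for $Y$.

By (2.2) we have
$$Z=Z_t+A_{Y_t}(X-X_t)+B_{X_t}(Y-Y_t)+R_t,\tag{6.4}$$
where $Z_t:=X_t\boxplus_aY_t$ and $R_t:=c\,(X-X_t)\times(Y-Y_t)$. Conditional independence makes the four terms orthogonal in $L^2$. We denote the mean squared norms of the last three by $e_1(t)$, $e_2(t)$ and $e_3(t)$.

### 6.2 Three estimates

The first estimate bounds the total bilinear error.

**Lemma 9.** $\displaystyle\ \Delta:=\int_0^\infty e_3(t)\,dt\le2d\sqrt{\alpha\beta\;\mathbb E|X|^2\;\mathbb E|Y|^2}.$

*Proof.* Let $(w_j)$ and $(w'_k)$ be orthonormal eigenbases of $\Sigma_t$ and $\Sigma'_t$, with eigenvalues $s_j$ and $s'_k$. By (2.1), every row and every column of the matrix with entries $|w_j\times w'_k|^2$ sums to $2d$. Conditional independence and the Cauchy–Schwarz inequality give
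$$\mathbb E\big[|R_t|^2\,\big|\,\mathcal G_t\big]=ab\sum_{j,k}s_js'_k\,|w_j\times w'_k|^2\le2d\,ab\,\|\Sigma_t\|_2\|\Sigma'_t\|_2.$$
From (6.2), the Itô isometry and $C_t^TC_t\ge(a^2/\alpha)I$, we obtain
$$\int_0^\infty\mathbb E\|\Sigma_t\|_2^2\,dt\le\frac\alpha{a^2}\,\mathbb E|X|^2,\qquad\text{and likewise}\qquad\int_0^\infty\mathbb E\|\Sigma'_t\|_2^2\,dt\le\frac\beta{b^2}\,\mathbb E|Y|^2.$$
A second use of Cauchy–Schwarz finishes the proof. ∎

The second estimate relates $e_1$ and $e_2$ to the input entropies. Put
$$\mathcal I_1(T):=\frac1{2\alpha}\int_0^Te_1,\quad\ \mathcal I_2(T):=\frac1{2\beta}\int_0^Te_2,\quad\ \gamma_1:=\mathbb E\log\det A_Y,\quad\ \gamma_2:=\mathbb E\log\det B_X.$$

**Lemma 10.** *One has*
$$\liminf_{T\to\infty}\frac{e^{2\mathcal I_1(T)/N}}T\ge\frac{v(X)\,e^{2\gamma_1/N}}\alpha,\qquad\liminf_{T\to\infty}\frac{e^{2\mathcal I_2(T)/N}}T\ge\frac{v(Y)\,e^{2\gamma_2/N}}\beta.$$

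*Proof.* Taking expectations in (6.3) gives $\mathcal I_1(T)=h(X)-h(X|\mathcal G_T)$, a form of the mutual information formula of [KZZ71]. Let $\gamma_1(T):=\mathbb E\log\det A_{Y_T}$. Gaussians maximize entropy at a given second moment, so
$$h(X|\mathcal G_T)+\gamma_1(T)=h\big(A_{Y_T}(X-X_T)\,\big|\,\mathcal G_T\big)\le\frac N2\log\frac{2\pi e\cdot e_1(T)}N.$$
Since $e_1=2\alpha\,\mathcal I_1'$, this rearranges to
$$\frac d{dT}\,e^{2\mathcal I_1(T)/N}\ge\frac{v(X)\,e^{2\gamma_1(T)/N}}\alpha.$$
Finally, $\gamma_1(T)\to\gamma_1$ because $\mathbb E|Y-Y_T|^2\to0$. Integrating proves the first claim, and the second is symmetric. ∎

The third estimate concerns the output entropy. We use the fact that $h$ is upper semicontinuous under weak convergence together with convergence of second moments. This follows from the lower semicontinuity of relative entropy with respect to a Gaussian.

**Lemma 11.** $\displaystyle\ v(Z)\ge e^{-\Delta/N}\,\limsup_{T\to\infty}\ \frac1T\,e^{2(\alpha\mathcal I_1(T)+\beta\mathcal I_2(T))/N}.$

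*Proof.* Consider
$$\theta_T:=\int_0^TZ_t\,dt+\sqrt\alpha\,\widehat W_T+\sqrt\beta\,\widehat W'_T.$$
This is a standard Brownian motion plus a bounded adapted drift. By Girsanov's theorem and data processing, the relative entropy of $\theta_T$ with respect to $\mathcal N(0,TI)$ is at most $\frac12\int_0^T\mathbb E|Z_t|^2dt$ (see [Leh13]). Equivalently,
$$h(\theta_T)\ge\frac N2\log(2\pi T)+\frac{\mathbb E|\theta_T|^2}{2T}-\frac12\int_0^T\mathbb E|Z_t|^2dt.\tag{6.5}$$

On the other hand, (6.1) and (6.4) show that
$$\theta_T=TZ+\sqrt\alpha\,W_T+\sqrt\beta\,W'_T-\int_0^TR_t\,dt.$$
The $L^2$ norm of the last term is at most $\int_0^T\sqrt{e_3}$, which is $o(\sqrt T)$ because $e_3$ is integrable. Also, $(W,W')$ is independent of $Z$, and $\mathbb E\langle Z,R_t\rangle=e_3(t)$. Hence $\mathbb E|\theta_T/T-Z|^2\to0$, and
$$\frac{\mathbb E|\theta_T|^2}T=T\,\mathbb E|Z|^2-2\Delta+N+o(1).$$
Substitute this into (6.5), and use $\mathbb E|Z|^2-\mathbb E|Z_t|^2=e_1+e_2+e_3$. We find
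$$h(\theta_T/T)\ge\frac N2\log\frac{2\pi e}T+\alpha\mathcal I_1(T)+\beta\mathcal I_2(T)-\frac\Delta2+o(1).$$
The lemma follows by upper semicontinuity. ∎

### 6.3 Proof of Theorem 4

Lemmas 10 and 11 combine to give
$$v(Z)\ge\Big(\frac{v(X)}\alpha\Big)^\alpha\Big(\frac{v(Y)}\beta\Big)^\beta\exp\Big[\frac2N\Big(\alpha\gamma_1+\beta\gamma_2-\frac\Delta2\Big)\Big].\tag{6.6}$$
By concavity, $\log(1+bt/a)\ge t\log(1/a)$ for $t\in[0,1]$. With (2.1), this shows that for $y\in\mathcal D$,
$$\log\det A_y=N\log a+\tfrac12\operatorname{Tr}\log\big(I+\tfrac baJ_y^TJ_y\big)\ge N\log a+d\,|y|^2\log\tfrac1a.$$
Similarly, $\log\det B_x\ge N\log b+d\,|x|^2\log\frac1b$.

Let $m:=\sqrt{\alpha\beta\,\mathbb E|X|^2\,\mathbb E|Y|^2}$, so that $m\le\frac12(1-\frac1d)$. The arithmetic–geometric mean inequality and Lemma 9 give
$$\alpha(\gamma_1-N\log a)+\beta(\gamma_2-N\log b)-\frac\Delta2\ \ge\ dm\big(2\sqrt{\log a\,\log b}-1\big)\ \ge\ -\frac{d-1}2\,\delta(a).$$
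Since $N=(d-1)(d+1)$, inequality (6.6) becomes
$$v(Z)\ge e^{-\delta(a)/(d+1)}\Big(\frac{a^2v(X)}\alpha\Big)^\alpha\Big(\frac{b^2v(Y)}\beta\Big)^\beta.$$
Choosing $\alpha:\beta=a^2v(X):b^2v(Y)$ proves (3.2).

The function $\log a\,\log b$ is symmetric about $a=1/2$. Its derivative has the sign of $b\log b-a\log a$, which is concave on $[0,1/2]$ and vanishes at both ends. So $\log a\,\log b$ increases on $(0,1/2]$. At $a=1/9$ it equals $\log9\cdot\log(9/8)=0.258\ldots>1/4$. Hence $\delta=0$ on $[1/9,8/9]$.

To see that the constants are sharp, let $X$ and $Y$ be centred Gaussians with covariance $\varepsilon^2I$, conditioned to lie in $\mathcal D$. As $\varepsilon\to0$ we have $v(X)=v(Y)\sim\varepsilon^2$, while $v(Z)\le\mathbb E|Z|^2/N\sim(a^2+b^2)\varepsilon^2$. ∎

**Remark.** Let $X,Y$ be independent bounded random vectors in $\mathbb R^N\simeq\mathcal V$ with finite entropies. For small $\varepsilon$, both $\varepsilon X$ and $\varepsilon Y$ are random states, and $\varepsilon^{-1}(\varepsilon X\boxplus_{1/2}\varepsilon Y)\to(X+Y)/2$ uniformly. By upper semicontinuity, (3.3) yields Shannon's inequality $v(X+Y)\ge v(X)+v(Y)$.

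## 7 Induced measures and the class $\mathcal F$

*Proof of Corollary 5.* The measure $\mu_k$ has density proportional to $(\det\rho)^{k-d}$ [ZS01]. For $k=d$ the claim is (3.1).

For $k>d$, let $g_1,g_2,g$ be this density multiplied by the indicator functions of $K$, $L$ and $K\boxplus_aL$. The function $(\det\rho)^{1/d}$ belongs to $\mathcal F$. By Theorem 1, the hypothesis of Theorem 3 therefore holds with $1/p=d(k-d)$. The conclusion has $1/q=d(k-d)+N=dk-1$. ∎

*Proof of Corollary 6.* For $t<\max f$, the set $K:=\{f\ge t\}$ is a convex body, and (1.3) gives $K\boxplus_aK\subseteq K$. So the pair $(K,K)$ attains equality in (3.1), and $K$ is unitarily invariant by Theorem 2. As this holds for every $t<\max f$, the function $f$ is unitarily invariant. ∎

## 8 Summary and open questions

We have shown that the partial swap, viewed as an addition rule on the convex body of states, satisfies the Brunn–Minkowski and Prékopa–Leindler inequalities with their Euclidean constants, for every dimension and every $a$. The commutator term shows up only in the cases of equality, where it singles out the unitarily invariant convex bodies. For independent random states, the partial swap also satisfies Shannon's EPI, exactly for $1/9\le a\le8/9$ and up to a factor $e^{-1/(d+1)}$ otherwise.

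### 8.1 Open questions

We expect (3.3) to hold for every $a$, but our proof requires $\log a\,\log(1-a)\ge1/4$. For small $a$, the quadratic lower bound on $\log\det A_y$ used in Section 6.3 is too weak to offset the bound of Lemma 9.

Do the cases of equality in Theorem 2 remain the same, up to null sets, for arbitrary compact sets of positive volume? Finally, (1.1) and (1.2) both follow from the sharp Young inequality and its reverse form [DCT91]. It would be interesting to know whether these inequalities also hold for $\boxplus_a$.
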